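\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\Vo}{V_{\mathrm{o}}}
\newcommand{\Lh}{L_{\mathrm{h}}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\lmin}{\lambda_{\min}}

\begin{document}
\title{A short proof of the $M$-step Lyapunov inequality for observer-based suboptimal moving horizon estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a simpler proof of the $M$-step Lyapunov inequality of Schiller, Wu, and M\"uller for suboptimal moving horizon estimation (MHE).
The setting is theirs: an auxiliary observer with a quadratically bounded exponential Lyapunov function, a Lipschitz output map, and prior and noise weights that are positive definite, as their constants require.
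The proof sums a single one-step inequality over the estimation window.
The cost of the candidate solution appears on both sides and cancels, so the auxiliary lemma and the double sum of the original proof are not needed.
We obtain the same contraction factor, together with disturbance gains that are never larger.
A scalar example attains the resulting bound.
\end{abstract}

\section{Introduction}
\IEEEPARstart{M}{oving} horizon estimation (MHE) reconstructs the state of a dynamical system by fitting a trajectory to a window of recent measurements.
For nonlinear systems the fit is generally nonconvex, and a real-time implementation may have to stop the solver early.
One therefore wants stability guarantees that do not depend on optimality.
Schiller, Wu, and M\"uller \cite[Thm.~1]{SWM} gave such a guarantee for a scheme that searches among the trajectories of a robustly stable observer.
They showed that the Lyapunov function of the observer satisfies an $M$-step dissipation inequality along the MHE estimates, as long as the solver does no worse than a given candidate.
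This note is about the proof of that theorem.

\subsubsection*{Related Work}
Observer dynamics were used as MHE constraints in \cite{Sui} for linear systems and in \cite{Suwantong} for nonlinear ones.
Replacing optimality by comparison with a candidate is a classical idea in predictive control \cite{Scokaert}, and was carried over to MHE in \cite{SM}.
The $M$-step Lyapunov analysis of fully optimized MHE is due to \cite{SMKZM}; a recent concise variant is \cite[Lem.~9]{SBM}.
In the last two works the true trajectory is the candidate, and its cost is known explicitly.
That choice is unavailable in \cite{SWM}, where the estimate is compared only with an observer trajectory.

The only earlier proof of \cite[Thm.~1]{SWM} that we know is the original one.
Like \cite{SM}, it starts with a lemma that bounds the cost of the candidate.
There, the dissipation inequality of the observer is iterated up to each point of the window, the results are added, and the double sum is majorized.
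The inequality is then iterated again along the estimated trajectory, and the lemma is inserted.

\subsubsection*{Contribution}
Under the observer and Lipschitz assumptions of \cite{SWM}, and for all weights for which its constants are finite (cf.~Remark~\ref{rem:weights}), we replace these steps by one telescoping sum, cf.~Section~\ref{sec:main}.
The idea is to follow the estimate and the candidate together, with a weight on the candidate that is proportional to the number of steps remaining in the window.
Each step lowers this weight by just enough to pay for one stage cost, and at the end only the estimate is left.
The same argument sharpens the theorem: in the gain of a disturbance that acted $j$ steps ago, the linear factor $M$ becomes $j-1$.
Section~\ref{sec:example} gives an example with equality in the sharper bound.

Potentials with linearly varying weights are a familiar device in the analysis of gradient methods, see, e.g., \cite{BG}.
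The two pointwise estimates \eqref{eq:stage} and \eqref{eq:start}, which we derive below, also occur in \cite{SWM}, and the splitting in \eqref{eq:start} is that of \cite[Prop.~1]{SMKZM}.
What we add is the joint function \eqref{eq:S} and the cancellation it produces.

\subsubsection*{Notation}
We write $\mathbb{I}_{[a,b]}$ and $\mathbb{I}_{\geq a}$ for the integers in $[a,b]$ and $[a,\infty)$.
The norm $\|\cdot\|$ is Euclidean, and $\|x\|_A^2=x^\top Ax$.
All weighting matrices are symmetric, with extreme eigenvalues $\lmin(A)$ and $\lmax(A)$.
For $A,B\succ0$, the largest generalized eigenvalue $\lmax(A,B)$ is the least $\lambda$ with $A\preceq\lambda B$.
Empty sums and maxima are zero, and $0^0=1$.

\section{Setup and Preliminaries}
This section and the next recall the setting of \cite{SWM}.
The system is
\begin{equation}\label{eq:sys}
x_{t+1}=f(x_t,u_t,w_t),\qquad y_t=h(x_t,u_t,v_t),
\end{equation}
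where $t\in\mathbb{I}_{\geq0}$ and $f,h$ are continuous.
The state $x_t$, input $u_t$, disturbance $w_t$, noise $v_t$, and output $y_t$ take values in subsets $\mathbb{X}\subseteq\mathbb{R}^n$, $\mathbb{U}$, $\mathbb{W}$, $\mathbb{V}$, and $\mathbb{Y}$ of Euclidean spaces, with $0\in\mathbb{V}$.
Estimates take values in a set $\mathbb{Z}\subseteq\mathbb{R}^n$.

\begin{definition}[RGES, cf.~\cite{KM}]\label{def:RGES}
An estimator is robustly globally exponentially stable (RGES) if, for some $C>0$ and $\lambda\in[0,1)$, its estimates obey
\begin{align*}
\|x_t-\hat{x}_t\|\leq C\max\Big\{&\lambda^t\|x_0-\hat{x}_0\|,\\
&\max_{k\in\mathbb{I}_{[0,t-1]}}\lambda^{t-k-1}\max\{\|w_k\|,\|v_k\|\}\Big\}
\end{align*}
along every trajectory of \eqref{eq:sys}, for all $\hat{x}_0\in\mathbb{Z}$ and $t\in\mathbb{I}_{\geq0}$.
\end{definition}

The scheme is built on an auxiliary observer
\begin{equation}\label{eq:obs}
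z_{t+1}=g_t(z_t,u_t,y_t),\qquad g_t:\mathbb{Z}\times\mathbb{U}\times\mathbb{Y}\to\mathbb{Z}.
\end{equation}

\begin{assumption}[Observer Lyapunov function]\label{ass:obs}
There are $\Vo:\mathbb{Z}\times\mathbb{X}\to\mathbb{R}_{\geq0}$, $\eta\in[0,1)$, $P_1,P_2\succ0$, and $Q,R\succeq0$ with
\begin{subequations}
\begin{align}
&\|z-x\|_{P_1}^2\leq\Vo(z,x)\leq\|z-x\|_{P_2}^2,\label{eq:bounds}\\
&\Vo\big(g_t(z,u,h(x,u,v)),f(x,u,w)\big)\nonumber\\
&\qquad\leq\eta\Vo(z,x)+\|w\|_Q^2+\|v\|_R^2\label{eq:diss}
\end{align}
\end{subequations}
whenever $t\in\mathbb{I}_{\geq0}$, $z\in\mathbb{Z}$, $x\in\mathbb{X}$, $u\in\mathbb{U}$, $w\in\mathbb{W}$, and $v\in\mathbb{V}$.
\end{assumption}

\begin{assumption}[Lipschitz output map]\label{ass:lip}
For some $\Lh>0$ and all $x\in\mathbb{X}$, $z\in\mathbb{Z}$, $u,\bar{u}\in\mathbb{U}$, and $v,\bar{v}\in\mathbb{V}$,
\begin{align*}
&\|h(x,u,v)-h(z,\bar{u},\bar{v})\|\\
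&\qquad\leq\Lh(\|x-z\|+\|u-\bar{u}\|+\|v-\bar{v}\|).
\end{align*}
\end{assumption}

\section{Suboptimal Moving Horizon Estimation}
Fix a horizon $M\in\mathbb{I}_{\geq1}$ and nonzero weights $W,G\succeq0$, and put $M_t=\min\{t,M\}$.
At time $t$, the only decision variable is $\hat{x}_{t-M_t|t}\in\mathbb{Z}$.
It generates states and outputs through
\begin{equation}\label{eq:traj}
\hat{x}_{k+1|t}=g_k(\hat{x}_{k|t},u_k,y_k),\quad
\hat{y}_{k|t}=h(\hat{x}_{k|t},u_k,0)
\end{equation}
for $k\in\mathbb{I}_{[t-M_t,t-1]}$.
With the earlier estimate $\hat{x}_{t-M_t}$ as prior, its cost is
\begin{align}
&J_t(\hat{x}_{t-M_t|t})=2\|\hat{x}_{t-M_t|t}-\hat{x}_{t-M_t}\|_W^2\nonumber\\
&\qquad+\frac{\lmin(P_1)}{2\Lh^2\lmax(G)}\sum_{j=1}^{M_t}\eta^j\|\hat{y}_{t-j|t}-y_{t-j}\|_G^2.\label{eq:cost}
\end{align}
The prior also serves as the \emph{candidate solution}.
We denote by $\tilde{x}_{k|t}$ and $\tilde{y}_{k|t}$ the sequences that \eqref{eq:traj} generates from $\tilde{x}_{t-M_t|t}=\hat{x}_{t-M_t}$, and set $\tilde{J}_t=J_t(\hat{x}_{t-M_t})$.

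\begin{definition}[Suboptimal estimator \cite{SWM}]\label{def:est}
At each time $t$, select any $\hat{x}_{t-M_t|t}\in\mathbb{Z}$ with
\begin{equation}\label{eq:decrease}
J_t(\hat{x}_{t-M_t|t})\leq\tilde{J}_t,
\end{equation}
and return $\hat{x}_t=\hat{x}_{t|t}$.
\end{definition}

Each $g_k$ maps into $\mathbb{Z}$.
Hence, if $\hat{x}_0\in\mathbb{Z}$, all estimated and candidate states lie in $\mathbb{Z}$ by induction, and the candidate is always an admissible selection.

\section{$M$-Step Lyapunov Inequality for Suboptimal MHE}\label{sec:main}
For $W,R\succ0$, put $\kappa=\lmin(P_1)/\lmin(R)$.
The constants of \cite{SWM} are
\begin{subequations}\label{eq:gamma}
\begin{align}
\gamma_1(r)&=2\lmax(P_2,P_1)\eta^r+\lmax(P_2,W)r\eta^{2r},\\
\overline{\gamma}_2(k,r)&=1+\lmax(P_2,W)k\eta^r,\\
\overline{\gamma}_3(k,r)&=1+\lmax(P_2,W)(\eta\kappa+k)\eta^r,
\end{align}
\end{subequations}
and $\gamma_i(r)=\overline{\gamma}_i(r,r)$ for $i\in\{2,3\}$.
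Inequality \eqref{eq:original} below is \cite[Thm.~1]{SWM}, and \eqref{eq:sharp} is its refinement.

\begin{theorem}\label{thm}
Suppose that Assumptions~\ref{ass:obs} and~\ref{ass:lip} are satisfied, $W,R\succ0$, and $\hat{x}_0\in\mathbb{Z}$.
For every estimator as in Definition~\ref{def:est} and every $t\in\mathbb{I}_{\geq0}$,
\begin{equation}\label{eq:sharp}
\Vo(\hat{x}_t,x_t)\leq\gamma_1(M_t)\Vo(\hat{x}_{t-M_t},x_{t-M_t})+\sum_{j=1}^{M_t}\eta^{j-1}\sigma_j,
\end{equation}
where
\[
\sigma_j=\overline{\gamma}_2(j-1,M_t)\|w_{t-j}\|_Q^2+\overline{\gamma}_3(j-1,M_t)\|v_{t-j}\|_R^2.
\]
In particular, as $\overline{\gamma}_2(k,r)$ and $\overline{\gamma}_3(k,r)$ are nondecreasing in $k$,
\begin{align}
&\Vo(\hat{x}_t,x_t)\leq\gamma_1(M_t)\Vo(\hat{x}_{t-M_t},x_{t-M_t})\label{eq:original}\\
&\quad+\sum_{j=1}^{M_t}\eta^{j-1}\big(\gamma_2(M_t)\|w_{t-j}\|_Q^2+\gamma_3(M_t)\|v_{t-j}\|_R^2\big).\nonumber
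\end{align}
\end{theorem}

\begin{proof}
Fix $t$, and write $N=M_t$ and $c=\lmax(P_2,W)\eta^N$.
For $j\in\mathbb{I}_{[0,N]}$, let $\hat{V}_j=\Vo(\hat{x}_{t-j|t},x_{t-j})$, $\tilde{V}_j=\Vo(\tilde{x}_{t-j|t},x_{t-j})$, and
\begin{equation}\label{eq:S}
S_j=\hat{V}_j+cj\tilde{V}_j.
\end{equation}
The prior term in \eqref{eq:cost} vanishes at the candidate, so $\tilde{J}_t=\sum_{j=1}^N\eta^j\ell_j$ with
\begin{align}
\ell_j&:=\frac{\lmin(P_1)}{2\Lh^2\lmax(G)}\|\tilde{y}_{t-j|t}-y_{t-j}\|_G^2\nonumber\\
&\leq\lmin(P_1)\big(\|\tilde{x}_{t-j|t}-x_{t-j}\|^2+\|v_{t-j}\|^2\big)\nonumber\\
&\leq\tilde{V}_j+\kappa\|v_{t-j}\|_R^2,\label{eq:stage}
\end{align}
by Assumption~\ref{ass:lip}, $(a+b)^2\leq2a^2+2b^2$, and \eqref{eq:bounds}.

For $j\in\mathbb{I}_{[1,N]}$, take \eqref{eq:diss} at time $t-j$ for the estimate, the same inequality for the candidate, and \eqref{eq:stage}.
Adding these with weights $1$, $c(j-1)$, and $c\eta$ gives
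\begin{equation}\label{eq:step}
S_{j-1}+c\eta\ell_j\leq\eta S_j+\sigma_j.
\end{equation}
Multiply by $\eta^{j-1}$ and sum over $j$.
The sum telescopes, and $S_0=\Vo(\hat{x}_t,x_t)$, so
\begin{equation}\label{eq:tele}
\Vo(\hat{x}_t,x_t)+c\tilde{J}_t\leq\eta^NS_N+\sum_{j=1}^N\eta^{j-1}\sigma_j.
\end{equation}

By \eqref{eq:cost} and \eqref{eq:decrease}, we have $2\|\hat{x}_{t-N|t}-\hat{x}_{t-N}\|_W^2\leq\tilde{J}_t$.
Together with \eqref{eq:bounds}, this yields
\begin{align}
\hat{V}_N&\leq2\|\hat{x}_{t-N}-x_{t-N}\|_{P_2}^2+2\|\hat{x}_{t-N|t}-\hat{x}_{t-N}\|_{P_2}^2\nonumber\\
&\leq2\lmax(P_2,P_1)\tilde{V}_N+\lmax(P_2,W)\tilde{J}_t.\label{eq:start}
\end{align}
Hence $\eta^NS_N\leq\gamma_1(N)\tilde{V}_N+c\tilde{J}_t$, where $\tilde{V}_N=\Vo(\hat{x}_{t-N},x_{t-N})$.
Insert this into \eqref{eq:tele} and cancel $c\tilde{J}_t$ to obtain \eqref{eq:sharp}.
\end{proof}

Since $\eta<1$, every sufficiently large horizon satisfies
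\begin{equation}\label{eq:cond}
\gamma_1(M)<1,
\end{equation}
and then \eqref{eq:original} says that $\Vo$ is an $M$-step Lyapunov function.
For completeness, we deduce the stability statement \cite[Cor.~1]{SWM}.
The argument is the standard one, cf.~\cite[Cor.~1]{SMKZM}.

\begin{corollary}
Under the hypotheses of Theorem~\ref{thm} and condition \eqref{eq:cond}, every estimator as in Definition~\ref{def:est} is RGES.
\end{corollary}

\begin{proof}
Choose $\rho\in(\eta,1)$ with $\gamma_1(M)\leq\rho^M$.
Let $\Gamma$ be an upper bound for $\rho^{-r}\gamma_1(r)$, $\gamma_2(r)$, and $\gamma_3(r)$ over $r\in\mathbb{I}_{[0,M]}$, and put $d_k=\|w_k\|_Q^2+\|v_k\|_R^2$.
Then \eqref{eq:original} gives
\[
\Vo(\hat{x}_t,x_t)\leq\Gamma\Big(\rho^t\Vo(\hat{x}_0,x_0)+\sum_{k=0}^{t-1}\rho^{t-k-1}d_k\Big),
\]
directly for $t\leq M$ and by induction from $t-M$ to $t$ for $t>M$.
The sum is at most $(1-\sqrt{\rho})^{-1}\max_{k<t}\rho^{(t-k-1)/2}d_k$.
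Now use \eqref{eq:bounds} and $a+b\leq2\max\{a,b\}$, and take square roots.
This gives the bound in Definition~\ref{def:RGES} with $\lambda=\rho^{1/4}$.
\end{proof}

\begin{remark}[Choice of $S_j$]
The function \eqref{eq:S} can be read off from the problem.
By \eqref{eq:start}, moving away from the prior contributes at most $\lmax(P_2,W)\tilde{J}_t$ to the bound at the start of the window.
After $N$ steps of contraction this amount is $c\tilde{J}_t$, which determines $c$.
By \eqref{eq:stage}, each stage of the cost uses one copy of the Lyapunov value of the candidate.
With $j$ stages to go, we therefore keep $j$ copies.
A disturbance at time $t-j$ acts only on the estimate and on the $j-1$ copies that remain after that step, which explains the gain $1+c(j-1)$.
\end{remark}

\begin{remark}[Singular weights]\label{rem:weights}
In \cite{SWM}, $W$ and $R$ are introduced as semidefinite matrices.
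The constants \eqref{eq:gamma} are finite only for $W,R\succ0$, since they divide by $\lmin(R)$ and need $P_2\preceq\lambda W$ for some $\lambda$.
Theorem~\ref{thm} just makes this explicit.
For singular $R$, our proof still gives \eqref{eq:sharp} if $\kappa\|v_{t-j}\|_R^2$ is replaced by $\lmin(P_1)\|v_{t-j}\|^2$ in \eqref{eq:stage} and in $\sigma_j$.
For singular $W$, no finite bound holds in general.
Indeed, take $\mathbb{X}=\mathbb{Z}=\mathbb{R}^2$, $f=x/2$, $g_t=z/2$, $h=[1\ \,0]x$, $\Vo=\|z-x\|^2$, $\eta=1/4$, and $W=\operatorname{diag}(1,0)$.
The cost then ignores the second component of the decision variable, so \eqref{eq:decrease} permits arbitrarily large errors.
\end{remark}

\section{Analytical Example}\label{sec:example}
For any $\eta\in(0,1)$ and $M\in\mathbb{I}_{\geq1}$, we construct an instance with equality in \eqref{eq:sharp}.
Take the scalar system and observer
\[
x^+=0,\qquad y=\phi(x)+v,\qquad z^+=\sqrt{\eta z^2+(1-\eta)y^2},
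\]
with $\mathbb{X}=\mathbb{U}=\mathbb{W}=\{0\}$, $\mathbb{V}=\mathbb{Y}=[-1,1]$, and $\mathbb{Z}=\mathbb{R}$.
The continuous function $\phi$ equals $z$ for $z\leq1$, equals $-1$ for $z\geq\sqrt{1+3\eta^M}$, and is affine in between.
Assumption~\ref{ass:lip} compares points of $\mathbb{Z}$ only with $x=0$.
Since $|\phi(z)|\leq|z|$, it holds with $\Lh=1$.
Assumption~\ref{ass:obs} holds, with equality in \eqref{eq:diss}, for $\Vo=(z-x)^2$, $P_1=P_2=1$, $Q=0$, and $R=1-\eta$.

Choose $G=1$, $W=\sum_{j=1}^M\eta^j$, $\hat{x}_0=1$, and $v_k=-1$ for all $k$, and consider $t=M$.
The candidate stays at $1$, so $\ell_j=2$ and $\tilde{J}_M=2W$.
The selection $\hat{x}_{0|M}=2$ generates $\hat{x}_{k|M}=\sqrt{1+3\eta^k}$, and thus $\hat{y}_{k|M}=-1=y_k$ throughout the window.
Its cost is also $2W$, so it satisfies \eqref{eq:decrease}.

Now \eqref{eq:stage} reads $2=1+1$, and \eqref{eq:start} reads $4=2+2$.
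Every inequality in the proof of Theorem~\ref{thm} is therefore an equality, and both sides of \eqref{eq:sharp} equal $1+3\eta^M$.
In contrast, \eqref{eq:original} is strict, because $\overline{\gamma}_3(j-1,M)<\gamma_3(M)$ for $j\in\mathbb{I}_{[1,M]}$.
The example is a worst case allowed by the assumptions.
It does not address typical performance or the gains of $w$.

\section{Conclusion}
For an observer with a quadratically bounded exponential Lyapunov function, a Lipschitz output map, and $W,R\succ0$, the $M$-step Lyapunov inequality of \cite{SWM} follows by summing the one-step inequality \eqref{eq:step}.
No separate bound on the total cost of the candidate is required.
The proof recovers the original constants and refines the disturbance gains according to their position in the window, and a scalar example attains the refined bound.

\end{document}
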